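# EVERY COMPACT METRIC SPACE IS THE SOLUTION SET OF A PHASE RETRIEVAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which spaces occur as solution sets of the least squares phase retrieval problem in $L^2(\mathbb R^n)$, $n\ge1$, when the amplitude is measured in the pupil plane and in finitely many distinct defocused image planes. For all nonzero square integrable data, consistent or not, the set of minimizers is nonempty and norm compact. Suppose that the differences of the defocus values are commensurable, which is automatic for one or two images. Then there is no other topological restriction: every nonempty compact metric space is homeomorphic to the full set of solutions, modulo constant phase, for some consistent data. The solutions can be taken to be Schwartz functions, and compact subsets of Euclidean space are realized up to a bi-Lipschitz map. The case of one focused image is Pauli's problem. Our pupil amplitudes have unbounded support, which for consistent data is unavoidable unless the space is totally disconnected.

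**Key words.** phase retrieval, least squares, Pauli problem, universality, Zak transform

**AMS subject classifications.** 78A45, 42A38, 49J45, 39B52

## 1. Introduction.

An optical detector records the amplitude of a wave but not its phase. In wavefront reconstruction one tries to make up for this by recording the amplitude in several planes, typically the pupil and a few images at different focus settings [12]. We consider this model on $L^2=L^2(\mathbb R^n,\mathbb C)$, where $n=2$ is the optical case. Let $\mathcal Fu(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$. Fix $M\ge1$ and distinct real *defocus values* $d_1,\dots,d_M$, and define unitary operators

$$\mathcal F_0u=u,\qquad \mathcal F_mu=\mathcal F\big(e^{i\pi d_m|x|^2}u\big),\quad m=1,\dots,M.\tag{1}$$

We call the defocus values *commensurable* if their differences are integer multiples of one positive number. This always holds when $M\le2$, and it holds for any number of equally spaced values.

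The *data* are nonnegative functions $\psi_0,\dots,\psi_M\in L^2\setminus\{0\}$. They define the sets

$$\mathbb Q_m=\{u\in L^2:\ |\mathcal F_mu|=\psi_m\text{ a.e.}\},\tag{2}$$

and are *consistent* if these sets have a common point. Given weights $\beta_m>0$ with sum one, the least squares problem is to minimize

$$J(u)=\sum_{m=0}^M\frac{\beta_m}{2}\operatorname{dist}^2(u;\mathbb Q_m)\quad\text{over }u\in L^2.\tag{3}$$

We write $\Sigma$ for the set of minimizers. For consistent data, $\Sigma=\bigcap_m\mathbb Q_m$. The unit circle $\mathbb S\subset\mathbb C$ acts on $\Sigma$ by multiplication, and the physically distinct solutions form the space $\Sigma/\mathbb S$, with metric $\min_{\omega\in\mathbb S}\|u-\omega v\|$.

Burke and Luke [3] studied the first-order analysis of (3) for data in the class $\mathbb U$ of nonnegative, bounded, integrable functions that tend to zero at infinity. A central point of their work is that each $\mathbb Q_m$ is far from compact: it is weakly dense in its closed convex hull. We ask about the set that the first-order conditions are meant to locate.

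*Which spaces occur as $\Sigma/\mathbb S$?*

For commensurable defocus values we show that the answer, up to homeomorphism, is exactly the nonempty compact metric spaces. Thus a fixed instrument admits consistent data in $\mathbb U$ with precisely $N$ solutions, for any $N\ge1$, and data with a countable infinity of solutions. It also admits data whose solutions form an arc, a Klein bottle, a Sierpiński carpet or a Hilbert cube.

For $M=1$ and $d_1=0$ the consistent problem is Pauli's problem of recovering a quantum state from its position and momentum densities; see [6] for a survey. Moroz and Perelomov [13] formulated the task of describing its solution set for given data, and many examples of nonuniqueness are known. Ismagilov [7] and Jaming [8] constructed large families of solutions. Uncountable families also exist among wide-band signals [9], and one-parameter families are given in [15]. Carmeli, Heinosaari, Schultz, and Toigo [4] proved that three fractional Fourier intensities never determine all functions. The closest work to ours is that of Andreys and Jaming [2]. Extending a Zak transform construction of Janssen [10], they showed that solution sets can contain tori of any finite dimension, for any finite set of fractional Fourier transforms whose angles have rational cotangents.

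These results exhibit *subsets* of solution sets. Every compact subset of Euclidean space already embeds in a torus, so the difficulty in our question is to exclude all other solutions. To our knowledge, the possible full solution sets have not been classified before, even for Pauli's problem on the line. Our strategy is modeled on Kempe's universality theorem for planar linkages, proved in modern form by Kapovich and Millson [11]: we find one small flexible mechanism and couple many copies of it.

In section 2 we prove existence and compactness. The main theorem is stated in section 3.1. The mechanism, a curve of solutions for the discrete Fourier transform of length six, is described in section 3.2. In sections 3.3 and 3.4 we use countably many copies of it to encode a compact metric space. Sections 3.5 and 3.6 transfer this encoding to $L^2$ without creating new solutions. The final section treats bounded apertures.

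## 2. Existence and compactness.

For consistent data, compactness of $\Sigma$ is a known consequence of the Fourier form of the Kolmogorov–Riesz criterion [14]. For general data we relax the constraints and show that the relaxation introduces no new optimizers. Commensurability is not needed in this section.

**2.1. Transfer between planes.** We write $1_E$ both for the indicator of a set $E$ and for multiplication by it.

LEMMA 2.1 (transfer operators). *Let $m\ne m'$ and let $E\subset\mathbb R^n$ be a bounded set of positive measure. Then $1_E\mathcal F_{m'}\mathcal F_m^*1_E$ is a compact operator, and the function $\mathcal F_{m'}\mathcal F_m^*(1_E)$ is nonzero a.e.*

*Proof.* On $L^1\cap L^2$ the operator $\mathcal F_{m'}\mathcal F_m^*$ has a kernel $Ce^{iq(x,x')}$, where $q$ is a real quadratic form. If $m$ or $m'$ is zero, this follows from (1). Otherwise it follows from Fresnel's formula: for $d\neq0$ the Fourier transform of $e^{i\pi d|x|^2}$ is a constant multiple of $e^{-i\pi|\xi|^2/d}$. The truncated operator is therefore Hilbert–Schmidt. The function $\mathcal F_{m'}\mathcal F_m^*(1_E)$ is real analytic, and it is not identically zero by unitarity. ∎

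**2.2. Application to wavefront reconstruction: Least squares.**

PROPOSITION 2.2 (compactness of the solution set). *For all data and weights, $\Sigma$ is nonempty and compact in the norm of $L^2$. Hence $\Sigma/\mathbb S$ is a nonempty compact metric space.*

*Proof.* The sets $\mathbb B_m=\{v:|\mathcal F_mv|\le\psi_m\text{ a.e.}\}$ are closed, bounded and convex, hence weakly sequentially compact. On their product define

$$\Phi(v_0,\dots,v_M)=\sum_{m<m'}\beta_m\beta_{m'}\operatorname{Re}\langle v_m,v_{m'}\rangle .$$

Replacing each $v_m$ by $\mathcal F_m^*1_E\mathcal F_mv_m$, where $E$ is a ball, gives a weakly sequentially continuous function by Lemma 2.1. The replacement moves $v_m$ by at most $\|(1-1_E)\psi_m\|$. Thus $\Phi$ is a uniform limit of weakly sequentially continuous functions. It has the same continuity and attains its maximum.

We claim that every maximizer $v$ lies in $\prod_m\mathbb Q_m$. Put $z_m=\mathcal F_m\sum_{m'\ne m}\beta_{m'}v_{m'}$. Optimality in $v_m$ gives

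$$\mathcal F_mv_m=\psi_m\,z_m/|z_m|\quad\text{a.e. on }\{z_m\ne0\}.\tag{4}$$

It suffices to show that $z_m\neq0$ a.e. on $\{\psi_m>0\}$. If this fails, there are $\epsilon>0$ and a bounded set $E$ of positive measure on which $z_m=0$ and $\psi_m\ge\epsilon$. For $w\in\{0,\epsilon,i\epsilon\}$, redefine $\mathcal F_mv_m$ to equal $w$ on $E$. This does not change $\Phi$, so we obtain three maximizers.

Fix $m'\ne m$. For these maximizers $v_{m'}$ is unchanged, while $z_{m'}$ has the form $p+wq$, where $p$ is independent of $w$ and $q=\beta_m\mathcal F_{m'}\mathcal F_m^*(1_E)$. By (4), at almost every point where $\psi_{m'}>0$, each of the three numbers $p+wq$ is a nonnegative multiple of $\mathcal F_{m'}v_{m'}$. They are therefore collinear. This is impossible because $q\ne0$ a.e., and the claim follows.

For $u\in L^2$ and $v\in\prod_m\mathbb Q_m$ we have

$$\sum_m\frac{\beta_m}2\|u-v_m\|^2=\frac12\Big\|u-\sum_m\beta_mv_m\Big\|^2+C-\Phi(v),\tag{5}$$

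where $C=\frac12\sum_m\beta_m(1-\beta_m)\|\psi_m\|^2$. Hence $J$ attains its minimum, which equals $C-\max\Phi$.

Let $u^{(r)}\in\Sigma$, and choose $v^{(r)}\in\prod_m\mathbb Q_m$ so that the left side of (5) tends to $\min J$. Then $\Phi(v^{(r)})\to\max\Phi$ and $u^{(r)}-\sum_m\beta_mv_m^{(r)}\to0$. A subsequence of $v^{(r)}$ converges weakly to a maximizer $v$. By the claim, $\|v_m\|=\|\psi_m\|=\|v_m^{(r)}\|$, so the convergence is strong. The corresponding subsequence of $u^{(r)}$ converges, and its limit lies in $\Sigma$ because $J$ is continuous. ∎

## 3. Universality.

**3.1. Solution sets.** Our main result is a converse to Proposition 2.2.

THEOREM 3.1 (universality). *Let $n,M\ge1$, let the defocus values be commensurable, and let $K$ be a nonempty compact metric space. There are consistent data $\psi_0,\dots,\psi_M\in\mathbb U$ and Schwartz functions $u_y$, $y\in K$, such that, for every choice of weights,*

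$$\Sigma=\bigcap_{m=0}^M\mathbb Q_m=\mathbb Q_0\cap\mathbb Q_1=\{\omega u_y:\ \omega\in\mathbb S,\ y\in K\}.\tag{6}$$

*The map $(\omega,y)\mapsto\omega u_y$ is a Lipschitz homeomorphism of $\mathbb S\times K$ onto $\Sigma$. It is bi-Lipschitz if $K$ is a subset of a Euclidean space with the induced metric. In particular, $\Sigma/\mathbb S$ is homeomorphic to $K$.*

The proof is completed in section 3.6.

**3.2. Finite-dimensional phase retrieval.** Coordinates in $\mathbb C^6$ are indexed by the integers modulo six. A hat always denotes the unitary discrete Fourier transform,

$$\hat v_l=6^{-1/2}\sum_{r=0}^5v_re^{-2\pi irl/6}.$$

Every $v\in\mathbb C^6$ satisfies

$$\sqrt6\,(\hat v_0+\hat v_3)=2(v_0+v_2+v_4).\tag{7}$$

Set $\kappa=2\sqrt2/3$, and define smooth functions on $\mathbb R$ by

$$H(t)=\arccos(\kappa\cos t),\qquad \Theta(t)=t+\operatorname{Arg}(2-e^{-2it}).$$

Put $h_0=H(0)=\arcsin(1/3)$, so that $h_0<1/2$. The function $H$ is even and satisfies $|H'|\le\kappa<1$. It maps $(0,\pi)$ diffeomorphically onto $(h_0,\pi-h_0)$, and $H^{-1}$ denotes the inverse of this restriction.

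LEMMA 3.2 (a flexible vector). *For $f,g\in\mathbb R$ put $h=H(g)$ and $\theta=\Theta(g)$. Define $v=v(f,g)\in\mathbb C^6$ by*

$$\begin{aligned}v_0&=2e^{i(f+g)},& v_2=v_4&=e^{i(f-g)},\\ v_3&=-i\sqrt2\,e^{i(f+\theta+g)},\qquad& v_1=v_5&=i\sqrt2\,e^{i(f+\theta-g)}.\end{aligned}\tag{8}$$

*Then*

$$\begin{aligned}\hat v_0&=\sqrt3\,e^{i(f+h)},\qquad& \hat v_2=\hat v_4&=-i\sqrt{3/2}\;e^{i(f+\theta+h)},\\ \hat v_3&=\sqrt3\,e^{i(f-h)},& \hat v_1=\hat v_5&=i\sqrt{3/2}\;e^{i(f+\theta-h)}.\end{aligned}\tag{9}$$

*In particular, the moduli of the entries of $v$ and $\hat v$ do not depend on $f$ or $g$.*

*Proof.* We may take $f=0$. Since $|2e^{ig}-e^{-ig}|^2=9-8\cos^2g=9\sin^2h$, we have $2e^{ig}-e^{-ig}=3e^{i\theta}\sin h$. It follows that

$$\begin{aligned}A&:=v_0+2v_2=3\sqrt2\cos h,\qquad& B&:=2v_1+v_3=3\sqrt2\,i\sin h,\\ A'&:=v_0-v_2=3e^{i\theta}\sin h,& B'&:=v_1-v_3=3ie^{i\theta}\cos h.\end{aligned}$$

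The numbers $\sqrt6\,\hat v_l$ for $l=0,3,1,2$ are $A+B$, $A-B$, $A'+B'$ and $A'-B'$, respectively. Finally, $\hat v_{-l}=\hat v_l$ because $v_{-l}=v_l$. ∎

For these vectors, (7) reads $e^{i(f+h)}+e^{i(f-h)}=\kappa(e^{i(f+g)}+e^{i(f-g)})$. This is the closing condition of a four-bar linkage in the shape of a kite. We show next that this relation is enough to recognize the points of a compact space.

**3.3. A functional equation.** Let $C(K)$ be the space of real continuous functions on $K$ with the supremum norm. Fix a countable $\mathbb Q$-linear subspace $\mathcal A\subset C(K)$ with the following properties:

(A1) $\mathcal A$ is dense, contains $1$, and consists of Lipschitz functions. If $K\subset\mathbb R^N$, it contains the coordinate functions.

(A2) If $g\in\mathcal A$, then $H\circ g$ and $\Theta\circ g$ belong to $\mathcal A$.

(A3) If $h\in\mathcal A$ and $h(K)\subset(h_0,\pi-h_0)$, then $H^{-1}\circ h\in\mathcal A$.

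To obtain $\mathcal A$, start from a countable dense set of Lipschitz functions containing those required by (A1), and close it under rational linear combinations and the operations in (A2) and (A3).

PROPOSITION 3.3 (recognition of points). *Suppose that $\zeta:\mathcal A\to\mathbb S$ satisfies*

$$\zeta(f+r)=e^{ir}\zeta(f),\tag{10}$$

$$\zeta(f+H\circ g)+\zeta(f-H\circ g)=\kappa\,\big[\zeta(f+g)+\zeta(f-g)\big]\tag{11}$$

*for all $f,g\in\mathcal A$ and all rational $r$. Then there is $y\in K$ such that $\zeta(f)=\zeta(0)e^{if(y)}$ for all $f\in\mathcal A$.*

*Proof.* We may assume that $\zeta(0)=1$.

*Step 1: an order-preserving logarithm.* Let $p,q\in\mathcal A$ with $\|p-q\|\le2$. Put $a=\min(p-q)$ and $b=\max(p-q)$, and write $\zeta(p)=e^{i\vartheta}\zeta(q)$. The interval $(2h_0-a,\,2\pi-2h_0-b)$ is nonempty, because $b-a\le4<2\pi-4h_0$. For rational $r$ in this interval, the function $h=(p-q+r)/2$ takes values in $(h_0,\pi-h_0)$.

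Apply (11) with $g=H^{-1}\circ h$ and $f=(p+q+r)/2$. Since $f+h=p+r$ and $f-h=q$, we obtain from (10) that

$$|e^{i(\vartheta+r)}+1|\le2\kappa=2\cos h_0 .$$

Thus $\vartheta$ avoids $(-2h_0-r,\,2h_0-r)$ modulo $2\pi$. As $r$ varies, these intervals cover $(b-2\pi,a)$. Hence

$$\vartheta\in[a,b]+2\pi\mathbb Z.\tag{12}$$

In particular $|\zeta(p)-\zeta(q)|\le\|p-q\|$, an inequality that is trivial when $\|p-q\|>2$. So $\zeta$ extends continuously to $C(K)$. The extension satisfies (11), and it satisfies (12) whenever $\|p-q\|<2$.

Since $C(K)$ is simply connected, $\zeta=e^{i\lambda}$ for a continuous $\lambda:C(K)\to\mathbb R$ with $\lambda(0)=0$. If $\|p-q\|<2$, the continuous function $t\mapsto\lambda(q+t(p-q))-\lambda(q)$ on $[0,1]$ starts at zero and takes values in $[-2,2]+2\pi\mathbb Z$. It therefore stays in $[-2,2]$, and (12) gives

$$\min(p-q)\le\lambda(p)-\lambda(q)\le\max(p-q).\tag{13}$$

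By subdividing the segment from $q$ to $p$, we obtain (13) for all $p,q\in C(K)$. In particular, $|\lambda(p)|\le\|p\|$, and $\lambda(p+r)=\lambda(p)+r$ for real $r$.

*Step 2: two means.* Define

$$S_\pm(s,t)=\frac{s+t}2\pm\Big[H\Big(\frac{s-t}2\Big)-h_0\Big].$$

Both functions are strictly increasing in each variable, because $|H'|<1$. Since $S_\pm(s,s)=s$, they map $[-1,1]^2$ into $[-1,1]$. On this square $S_+\ge S_-$, with equality only when $s=t$.

We claim that the set

$$\mathcal N=\{p\in C(K):\ \|p\|\le1,\ \lambda(p)=0\}$$

is closed under $S_+$ and $S_-$, applied pointwise. Given $p,q\in\mathcal N$, let $f=(p+q)/2$, $g=(p-q)/2$ and $h=H\circ g$. By (11), the unimodular numbers $\zeta(f\pm h)$ have sum $2\cos h_0$. They are therefore $e^{ih_0}$ and $e^{-ih_0}$ in some order. Since $f\pm h=S_\pm(p,q)\pm h_0$, we have $|\lambda(f\pm h)|\le1+h_0<\pi$. Also $\lambda(f+h)>\lambda(f-h)$ by (13). Hence $\lambda(f\pm h)=\pm h_0$, which proves the claim.

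*Step 3: a common zero.* We argue as in the classical description of the maximal ideals of $C(K)$. Suppose that $p_1,\dots,p_r\in\mathcal N$ have no common zero. Define

$$q_0^\pm=0,\qquad q_j^\pm=S_+\big(q_{j-1}^\pm,\,S_\pm(p_j,0)\big),\quad j=1,\dots,r.$$

These functions belong to $\mathcal N$. Strict monotonicity gives $q_r^+>q_r^-$ everywhere on $K$, which contradicts (13). By compactness, all members of $\mathcal N$ therefore vanish at some common point $y$. If $\|p\|\le1/2$, then $p-\lambda(p)\in\mathcal N$, and so $\lambda(p)=p(y)$.

For any $f_0\in C(K)$, Steps 2 and 3 also apply to $\lambda(f_0+\cdot)-\lambda(f_0)$. Thus $\lambda$ is affine on every ball of radius $1/2$, and hence on every line. It follows that $\lambda(f)=f(y)$ for all $f$. ∎

**3.4. Coupled systems.** An *array* is a family $c=(c^{jk})$ of vectors in $\mathbb C^6$, where the row index $j$ and column index $k$ range over the same countably infinite set. A set $P$ of positions $(j,k)$ is *sparse* if the number of its elements in each row and each column is uniformly bounded. We write $\tilde c\sim c$ if there are numbers $\alpha_{jl},\gamma_{kl}\in\mathbb S$ such that

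$$\tilde c^{\,jk}_l=\alpha_{jl}\,c^{jk}_l\quad\text{and}\quad \hat{\tilde c}^{\,jk}_l=\gamma_{kl}\,\hat c^{\,jk}_l\qquad\text{for all }j,k,l.\tag{14}$$

Each position thus carries a phase retrieval problem in $\mathbb C^6$. Changes of phase in the entries are shared along rows, and changes of phase in the transforms are shared along columns.

PROPOSITION 3.4 (universality for arrays). *There are a sparse set $P$ and uniformly bounded arrays $c(y)$, $y\in K$, supported on $P$, with the following properties:*

(i) *each $c^{jk}(y)$ is a Lipschitz function of $y$;*

(ii) *for each $f\in\mathcal A$, one of the scalar entries of $c(y)$ is the function $e^{if(y)}$;*

(iii) *for each $y_0\in K$, we have $\{\tilde c:\tilde c\sim c(y_0)\}=\{\omega c(y):\omega\in\mathbb S,\ y\in K\}$.*

*Proof.* For each $\sigma=(f,g)\in\mathcal A^2$, consider the vector $v(f(y),g(y))$. Attach to it twelve *terminals*: $(\sigma,l,0)$ for its $l$th entry, and $(\sigma,l,1)$ for the $l$th entry of its transform. The entry belonging to a terminal $\tau$ is a nonzero constant times

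$$z_\tau(y)=e^{if_\tau(y)},$$

where $f_\tau$ is the exponent displayed in (8) or (9). By (A2), $f_\tau\in\mathcal A$. Taking $g=0$ shows that every $f\in\mathcal A$ occurs as some $f_\tau$.

Place two terminals in the same class when their exponents differ by a constant. List each class as a finite or infinite sequence without repetition, and let $\tau^+$ denote the successor of $\tau$, when there is one.

The index set for the arrays consists of all pairs $\sigma$ and all terminals $\tau$. Let $\mathbf e_l$ be the standard basis of $\mathbb C^6$, and let $\check{\mathbf e}_l$ be the vector whose transform is $\mathbf e_l$. Define

$$\begin{aligned}c^{\sigma\sigma}(y)&=v(f(y),g(y))&&\text{for }\sigma=(f,g),\\ c^{\tau\tau}(y)=c^{\tau\tau^+}(y)&=z_\tau(y)\,\mathbf e_0,\\ c^{\sigma\tau}(y)&=z_\tau(y)\,\mathbf e_l&&\text{for }\tau=(\sigma,l,0),\\ c^{\tau\sigma}(y)&=z_\tau(y)\,\check{\mathbf e}_l&&\text{for }\tau=(\sigma,l,1),\end{aligned}\tag{15}$$

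and put zero in all other positions. Each row and column has at most seven occupied positions. Uniform boundedness, (i) and (ii) are clear.

Given $y\in K$, the number $\omega_\tau=z_\tau(y)/z_\tau(y_0)$ depends only on the class of $\tau$. The choice

$$\alpha_{\tau l}=\gamma_{\tau l}=\omega_\tau,\qquad \alpha_{\sigma l}=\omega_{(\sigma,l,0)},\qquad \gamma_{\sigma l}=\omega_{(\sigma,l,1)}$$

shows that $c(y)\sim c(y_0)$. The same then holds for $\omega c(y)$.

Conversely, suppose that (14) holds with $c=c(y_0)$. If $c^{jk}$ is a nonzero multiple of $\mathbf e_l$, then $\tilde c^{\,jk}=\alpha_{jl}c^{jk}$. Since $\hat{\mathbf e}_l$ has no zero entry, $\gamma_{kl'}=\alpha_{jl}$ for every $l'$. Similarly, if $c^{jk}$ is a nonzero multiple of $\check{\mathbf e}_l$, then $\alpha_{jl'}=\gamma_{kl}$ for every $l'$.

Now put $\omega_\tau=\alpha_{\tau0}$. The position $(\tau,\tau)$ gives $\gamma_{\tau l}=\omega_\tau$ for all $l$. The position $(\tau,\tau^+)$ then gives $\omega_{\tau^+}=\omega_\tau$, so $\omega_\tau$ is constant on each class. The last two lines of (15) give $\alpha_{\sigma l}=\omega_{(\sigma,l,0)}$ and $\gamma_{\sigma l}=\omega_{(\sigma,l,1)}$.

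Consequently $\zeta(f_\tau):=\omega_\tau z_\tau(y_0)$ is a well-defined map $\mathcal A\to\mathbb S$ satisfying (10). Moreover, all entries of $\tilde c$, and all entries of the transforms of the vectors $\tilde c^{\,\sigma\sigma}$, are obtained from (8), (9) and (15) by substituting $\zeta(f_\tau)$ for $z_\tau(y)$. Applying (7) to $\tilde c^{\,\sigma\sigma}$ yields

$$3\sqrt2\,\big[\zeta(f+H\circ g)+\zeta(f-H\circ g)\big]=4\,\big[\zeta(f+g)+\zeta(f-g)\big],$$

which is (11). By Proposition 3.3, $\tilde c=\zeta(0)c(y)$ for some $y\in K$. ∎

**3.5. Infinite-dimensional phase retrieval.** We need two tools on the line. The first is a vector-valued Zak transform, of the kind used in [16]. Its marginal and shear properties are also the basis of the constructions in [2, 10].

Set $\rho=6^{-1/2}$ and $\mathbb I=[-\rho/2,\rho/2)$. For $Z\in L^2(\mathbb I^2,\mathbb C^6)$ define $WZ$ on $\mathbb R$ by

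$$WZ(s+\rho l)=\int_{\mathbb I}Z_l(s,t)\,e^{2\pi it(s+\rho l)}\,dt,\qquad s\in\mathbb I,\ l\in\mathbb Z.\tag{16}$$

LEMMA 3.5 (Zak transform). *The operator $\rho^{-1/2}W$ is unitary onto $L^2(\mathbb R)$. If $u=WZ$, then for almost all $s,t\in\mathbb I$,*

$$\mathcal Fu(t+\rho l)=\int_{\mathbb I}\hat Z_l(s,t)\,e^{-2\pi is\rho l}\,ds,\qquad l\in\mathbb Z,\tag{17}$$

$$\sum_{l\in\mathbb Z}|u(s+\rho l)|^2=\rho\int_{\mathbb I}|Z(s,t)|^2dt,\qquad \sum_{l\in\mathbb Z}|\mathcal Fu(t+\rho l)|^2=\rho\int_{\mathbb I}|Z(s,t)|^2ds.\tag{18}$$

*If $d\in12\mathbb Z$ and $Z$ is supported in $[-\eta,\eta]^2$, where $(1+|d|)\eta<\rho/4$, then, with $Z$ extended by zero,*

$$e^{i\pi dx^2}\,WZ=W\big[e^{-i\pi ds^2}Z(s,t-ds)\big].\tag{19}$$

*Proof.* Note that $6\rho=1/\rho$. For fixed $s$ and a fixed residue $l$ modulo six, (16) lists the Fourier coefficients of $Z_l(s,t)e^{2\pi it(s+\rho l)}$ on $\mathbb I$. This proves unitarity, the first identity in (18), and the inversion formula

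$$Z_l(s,t)=\rho^{-1}\sum_{r\equiv l\ (\mathrm{mod}\ 6)}u(s+\rho r)\,e^{-2\pi it(s+\rho r)}.$$

For compactly supported $u$ it follows that

$$\hat Z_l(s,t)\,e^{-2\pi is\rho l}=\sum_{r\in\mathbb Z}u(s+\rho r)\,e^{-2\pi i(t+\rho l)(s+\rho r)}.$$

Integration in $s$ gives (17), and the general case follows by continuity. Parseval's identity and $|\hat Z|=|Z|$ give the second identity in (18).

If $x=s+\rho l$ and $d\in12\mathbb Z$, then $d(x-s)^2\in2\mathbb Z$. Hence $e^{i\pi dx^2}=e^{-i\pi ds^2}e^{2\pi idsx}$, and (19) follows by a change of variable in (16). ∎

The second tool is a rigidity statement for functions with widely separated components. It adapts an idea of Crimmins and Fienup [5], combined with the classical analysis of phase retrieval through complex zeros [1].

Let $\phi$ be the density of $\sum_{r\ge1}X_r$, where the $X_r$ are independent and uniform on $[-2^{-r},2^{-r}]$. The transform

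$$\mathcal F\phi(\xi)=\prod_{r\ge1}\frac{\sin(2^{1-r}\pi\xi)}{2^{1-r}\pi\xi}$$

decays faster than any power on $\mathbb R$, and its entire extension has only real zeros. Thus $\phi$ is smooth. Since $\phi(x)$ is the probability that $|x-\sum_{r\ge2}X_r|\le1/2$, it is positive precisely on $(-1,1)$. A *bump* is a function $\phi((\cdot-x)/\delta)$ with $x\in\mathbb R$ and $\delta>0$.

Compact intervals $C_1,\dots,C_R$ are *separated* if the sets $C_a-C_b$, for ordered pairs $a\ne b$, are pairwise disjoint and disjoint from $\bigcup_a(C_a-C_a)$. Separated intervals are themselves pairwise disjoint.

LEMMA 3.6 (rigidity of separated bumps). *Let $C_1,\dots,C_R$ be separated. Let $p=\sum_ap_a$ and $q=\sum_aq_a$, where $p_a,q_a\in L^2(\mathbb R)$ are supported in $C_a$ and each $p_a$ is a complex multiple, possibly zero, of a bump. Suppose that $|\mathcal Fq|=|\mathcal Fp|$. Then there is a permutation $a\mapsto a'$ such that $q_{a'}$ is a unimodular multiple of a translate of $p_a$. If the translation is zero for every nonzero $p_a$, then $q\in\mathbb Sp$.*

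*Proof.* The autocorrelations of $p$ and $q$ agree. Restricting them to the sets $C_a-C_b$ and to $\bigcup_a(C_a-C_a)$, and taking Fourier transforms, we obtain

$$\mathcal Fp_a\,\overline{\mathcal Fp_b}=\mathcal Fq_a\,\overline{\mathcal Fq_b}\quad(a\ne b),\qquad \sum_a|\mathcal Fp_a|^2=\sum_a|\mathcal Fq_a|^2.\tag{20}$$

For a set $A$ of at least two indices,

$$\Big(\prod_{a\in A}|\mathcal Fp_a|^2\Big)^{|A|-1}=\prod_{a,b\in A,\ a\ne b}|\mathcal Fp_a|\,|\mathcal Fp_b|,$$

and likewise for $q$. So (20) shows that the families $|\mathcal Fp_a|^2$ and $|\mathcal Fq_a|^2$ have the same elementary symmetric functions. That is,

$$\prod_a\big(X-|\mathcal Fp_a|^2\big)=\prod_a\big(X-|\mathcal Fq_a|^2\big).$$

The real analytic functions on $\mathbb R$ form an integral domain. Hence $|\mathcal Fq_{a'}|=|\mathcal Fp_a|$ on $\mathbb R$ for a single permutation $a\mapsto a'$.

If $p_a=0$, then $q_{a'}=0$. Otherwise consider the identity of entire functions

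$$\mathcal Fq_{a'}(z)\,\overline{\mathcal Fq_{a'}(\bar z)}=\mathcal Fp_a(z)\,\overline{\mathcal Fp_a(\bar z)}.$$

All zeros of the right side are real, so $\mathcal Fq_{a'}$ and $\mathcal Fp_a$ have the same zeros with the same multiplicities. Both have exponential type. By Hadamard's factorization theorem their quotient is the exponential of an affine function. Being unimodular on $\mathbb R$, it has the form $\omega_ae^{-2\pi it_az}$ with $\omega_a\in\mathbb S$ and $t_a\in\mathbb R$. Thus $q_{a'}=\omega_ap_a(\cdot-t_a)$.

If all these $t_a$ vanish, then $a'=a$ whenever $p_a\ne0$, and the remaining $q_b$ are zero. The first identity in (20) shows that the $\omega_a$ coincide. ∎

**3.6. Application to wavefront reconstruction.** We now realize the relation (14) by amplitude measurements. Until the proof of Theorem 3.1, assume that

$$n=1,\qquad d_1=0,\qquad d_2,\dots,d_M\in12\mathbb Z\setminus\{0\}.\tag{21}$$

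Let $P$ be a sparse set, with indices labeled by the positive integers. Fix $\eta>0$ with $(1+\max_m|d_m|)\eta<\rho/4$.

Join two distinct indices if they label columns that meet $P$ in a common row, or rows that meet $P$ in a common column. This graph has bounded degree. It therefore has a coloring $j\mapsto a(j)\in\{1,\dots,R\}$ in which adjacent indices receive different colors. The differences $2^{-a}-2^{-b}$, $a\ne b$, are distinct and nonzero. So we can choose separated intervals $C_a\subset[-\eta,\eta]$ of positive length, centered at $2^{-a}\eta$.

Choose $x_j$ in the interior of $C_{a(j)}$ so that $x_j-2^{-a(j)}\eta\to0$ and the numbers $\eta,x_1,x_2,\dots$ are linearly independent over the rationals. Then choose distinct numbers $\delta_j>0$, and put $I_j=[x_j-\delta_j,x_j+\delta_j]$, so that the following hold:

(G1) The intervals $[x_j-2\delta_j,x_j+2\delta_j]$ are pairwise disjoint, and each lies in $C_{a(j)}$.

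(G2) For each $m\ge2$, the intervals $I_k+d_mI_j$, $(j,k)\in P$, are pairwise disjoint.

To see that this is possible, fix $m\ge2$. The numbers $x_k+d_mx_j$, $(j,k)\in P$, are distinct, and none is a rational multiple of $\eta$. Along any sequence of distinct elements of $P$, both indices tend to infinity. Hence all accumulation points of these numbers are rational multiples of $\eta$, and each number has positive distance from the others. The same is true of the $x_j$. It is enough to make the radius of each interval in (G1) and (G2) less than half the corresponding distance, and to respect the inclusion in (G1). Since $P$ is sparse, this imposes only finitely many upper bounds on each $\delta_j$.

Put $\phi_j=\epsilon_j\phi((\cdot-x_j)/\delta_j)$. Here $\epsilon_j>0$ is any number small enough that the derivatives of $\phi_j$ of orders $0,\dots,j$ are bounded by $2^{-j}$. For a bounded array $c$ supported on $P$, define

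$$Z^c(s,t)=\sum_{j,k}c^{jk}\phi_j(s)\phi_k(t),\qquad Tc=WZ^c.\tag{22}$$

The series converges uniformly with all derivatives, so $Z^c$ is smooth and supported in $[-\eta,\eta]^2$. Differentiating (16) and integrating by parts in $t$ shows that $Tc$ is a Schwartz function. Also,

$$\|Tc\|^2=\rho\sum_{j,k}|c^{jk}|^2\,\|\phi_j\|^2\|\phi_k\|^2.\tag{23}$$

PROPOSITION 3.7 (exact realization of arrays). *Assume (21), and let $c$ be a bounded array supported on $P$. For $u\in L^2(\mathbb R)$ the following are equivalent:*

(i) *$|\mathcal F_mu|=|\mathcal F_mTc|$ a.e. for $m=0,\dots,M$;*

(ii) *$|u|=|Tc|$ and $|\mathcal Fu|=|\mathcal FTc|$ a.e.;*

(iii) *$u=T\tilde c$ for some $\tilde c\sim c$.*

*Proof.* Put $E=\bigcup_jI_j$. Clearly (i) implies (ii).

Assume (iii). By (16) and (17),

$$u(s+\rho l)=\alpha_{jl}\,Tc(s+\rho l)\quad(s\in I_j),\qquad \mathcal Fu(t+\rho l)=\gamma_{kl}\,\mathcal FTc(t+\rho l)\quad(t\in I_k).$$

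All four functions vanish off $E+\rho\mathbb Z$, so (i) holds for $m=0,1$. Let $m\ge2$ and $t\in\mathbb I$. By (17) and (19), the position $(j,k)$ contributes to $\mathcal F_mTc(t+\rho l)$ only if $t\in I_k+d_mI_j$. Its contribution is $\hat c^{\,jk}_l$ times a number independent of $c$. By (G2), at most one position contributes. Replacing $c$ by $\tilde c$ therefore preserves the modulus, which proves (i).

Assume (ii). Write $Z=Z^c$ and $u=W\tilde Z$. By (18), $|\tilde Z|^2$ and $|Z|^2$ have the same marginals. In particular, $\tilde Z$ vanishes a.e. off $E\times E$.

*Step 1: single rows.* Fix a residue $l$ and, outside a null set, a point $s\in I_j$. Put $p=Z_l(s,\cdot)$ and $q=\tilde Z_l(s,\cdot)$, extended by zero. By (16), $|\mathcal Fp|^2$ and $|\mathcal Fq|^2$ agree on the coset $-(s+\rho l)+\rho^{-1}\mathbb Z$. The autocorrelations of $p$ and $q$ are supported in $[-2\eta,2\eta]\subset\mathbb I$. After a common modulation they have the same Fourier coefficients on $\mathbb I$, so they are equal. Thus $|\mathcal Fp|=|\mathcal Fq|$ everywhere.

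The nonzero terms of $p=\phi_j(s)\sum_kc_l^{jk}\phi_k$ have different colors, and $q$ vanishes off $\bigcup_aC_a$. By Lemma 3.6, $q$ is obtained from $p$ by translating these terms into distinct intervals $C_a$ and multiplying them by unimodular constants.

A translate of $\phi_k$ is nonzero on an open interval of length $2\delta_k$. Since $q$ vanishes a.e. off $E$, condition (G1) forces this interval to lie in a single $I_{k'}$. Hence $\delta_{k'}\ge\delta_k$, with equality only if $k'=k$ and the translation is zero. Setting $w=\sum_k\delta_k1_{I_k}$, we conclude that

$$\int w(t)\,|\tilde Z_l(s,t)|^2dt\ \ge\ \int w(t)\,|Z_l(s,t)|^2dt.\tag{24}$$

If equality holds, then $q\in\mathbb Sp$ by the last assertion of Lemma 3.6.

*Step 2: all rows and columns.* Sum (24) over the six residues and integrate in $s$. The two sides become equal, because the marginals agree. So equality holds in (24) for every $l$ and almost every $s$. Therefore

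$$\tilde Z_l(s,t)=\alpha_l(s)\,Z_l(s,t),\qquad|\alpha_l(s)|=1.\tag{25}$$

The same argument applies to the functions $\hat Z_l(\cdot,t)$, with (17) in place of (16) and the two marginals interchanged. It gives

$$\hat{\tilde Z}_l(s,t)=\gamma_l(t)\,\hat Z_l(s,t),\qquad|\gamma_l(t)|=1.\tag{26}$$

On the interior of $I_j\times I_k$, consider the vector $\tilde Z(s,t)/(\phi_j(s)\phi_k(t))$. By (25) it depends a.e. only on $s$, and by (26) only on $t$. It therefore equals a constant $\tilde c^{\,jk}$ a.e. Since there are countably many rectangles, we can choose $s_j\in I_j$ and $t_k\in I_k$ outside all exceptional null sets. Then (14) holds with $\alpha_{jl}=\alpha_l(s_j)$ and $\gamma_{kl}=\gamma_l(t_k)$, and $u=T\tilde c$. ∎

*Proof of Theorem* 3.1. By commensurability, there is $\mu>0$ such that $d_m'=(d_m-d_1)/\mu^2\in12\mathbb Z$ for all $m\ge1$. Let $\mathcal F_m'$ be the corresponding operators (1). The unitary map

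$$Uv(x)=\mu^{n/2}e^{-i\pi d_1|x|^2}v(\mu x)$$

preserves the Schwartz class. It satisfies $|Uv(x)|=\mu^{n/2}|v(\mu x)|$ and $\mathcal F_mUv(\xi)=\mu^{-n/2}\mathcal F'_mv(\xi/\mu)$ for $m\geq1$. We may therefore assume that $d_1=0$ and that all $d_m$ belong to $12\mathbb Z$.

Suppose first that $n=1$. Take $P$ and $c(y)$ from Proposition 3.4, fix $y_0\in K$, and set

$$u_y=Tc(y),\qquad \psi_m=|\mathcal F_mu_{y_0}|.$$

The data are moduli of nonzero Schwartz functions, so they belong to $\mathbb U$. Propositions 3.4(iii) and 3.7 give (6).

Let $L_j$ bound the Lipschitz constants of the finitely many nonzero functions $c^{jk}(\cdot)$ in row $j$. Choose $\epsilon_j$ small enough that also $L_j\|\phi_j\|\le2^{-j}$. Then (23) shows that $(\omega,y)\mapsto\omega u_y$ is Lipschitz. By (23) and Proposition 3.4(ii), for each $f\in\mathcal A$ there is a constant $C_f$ such that

$$\big|\omega e^{if(y)}-\omega'e^{if(y')}\big|\le C_f\,\|\omega u_y-\omega'u_{y'}\|.\tag{27}$$

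The choice $f=0$ recovers $\omega$, and the functions $f\in\mathcal A$ with $\|f\|\le1$ separate the points of $K$. So the map is injective, and by compactness it is a homeomorphism onto $\Sigma$. If $K\subset\mathbb R^N$, apply (27) to $f=0$ and to a nonzero rational multiple, of norm at most one, of each coordinate function. These $N+1$ inequalities show that the inverse is Lipschitz.

Now let $n\ge2$. Write $x=(x_1,x')$ and $G(x')=e^{-\pi|x'|^2}$, and use the functions $u_y\otimes G$. The operators $\mathcal F_m$ factor over the coordinates, so all these functions have the same data, again in $\mathbb U$. We must show that $\mathbb Q_0\cap\mathbb Q_1$ contains only their unimodular multiples. We use Heisenberg's inequality

$$\int|x'|^2|g(x')|^2dx'+\int|\xi'|^2|\mathcal Fg(\xi')|^2d\xi'\ \ge\ \frac{n-1}{2\pi}\|g\|^2,\qquad g\in L^2(\mathbb R^{n-1}),\tag{28}$$

in which equality holds exactly for multiples of $G$. Any $u\in\mathbb Q_0\cap\mathbb Q_1$ has the same modulus and Fourier modulus as $u_{y_0}\otimes G$. Hence

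$$\int|x'|^2|u|^2dx+\int|\xi'|^2|\mathcal Fu|^2d\xi=\frac{n-1}{2\pi}\|u\|^2.$$

By Plancherel's theorem in the first variable, equality holds in (28) for $g=u(x_1,\cdot)$ and almost every $x_1$. Thus $u=v\otimes G$, where $|v|=|u_{y_0}|$ and $|\mathcal Fv|=|\mathcal Fu_{y_0}|$. The one-dimensional case gives $v=\omega u_y$, which proves (6). Tensoring with $G$ multiplies all distances by a constant, so the metric assertions persist. ∎

## 4. Concluding remarks.

In a model with finitely many pixels the solution set of (3) is semialgebraic, and so has finitely many components, each locally contractible. Theorem 3.1 shows that neither property survives in $L^2$, even when every solution is a Schwartz function. A convergence theory for projection algorithms covering all data in $\mathbb U$ cannot assume that solutions are isolated up to phase, or that they form a finite union of manifolds.

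The pupil amplitudes constructed above have unbounded support. The classical argument with complex zeros [1] shows that this cannot be avoided in general.

PROPOSITION 4.1 (bounded apertures). *If the data are consistent and $\psi_0$ has bounded support, then $\Sigma/\mathbb S$ is totally disconnected.*

*Proof.* For $u\in\Sigma$, the function $F_u=\mathcal F_1u$ is entire of exponential type and depends continuously on $u$, uniformly on compact sets. The product $F_u(z)\overline{F_u(\bar z)}$ is independent of $u$. Choose $\xi_0\in\mathbb R^n$ where this product is nonzero.

For each $\xi\in\mathbb R^n$, the complex zeros of $z\mapsto F_u(\xi_0+z\xi)$ lie in a discrete set independent of $u$. By the argument principle, the multiplicity at each point of this set is locally constant in $u$. If $u$ and $v$ lie in the same component of $\Sigma$, Hadamard's theorem therefore gives

$$F_v(\xi_0+z\xi)=\omega\,e^{ia(\xi)z}F_u(\xi_0+z\xi),$$

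where $\omega=F_v(\xi_0)/F_u(\xi_0)\in\mathbb S$ and $a(\xi)\in\mathbb R$. Differentiation at $z=0$ shows that $a$ is linear. Thus $|v|$ is a translate of $|u|$, by a vector that vanishes only if $a=0$. Since $|u|=|v|$ is a nonzero element of $L^2$, we have $a=0$ and $v=\omega u$.

Hence the components of $\Sigma$ are the orbits of $\mathbb S$. The quotient map is closed and has connected fibers, so preimages of connected sets are connected. It follows that $\Sigma/\mathbb S$ is totally disconnected. ∎

We do not know whether every nonempty totally disconnected compact metric space occurs with a bounded aperture. Commensurability entered our proof through the shear formula (19), and we leave open whether Theorem 3.1 holds without it when $M\ge3$.
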